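\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{One Secret Partner Protects One Bit: Hidden Trust and Quantization in Exact Federated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting schemes for federated learning seek privacy without loss of accuracy, assuming only that each client has one trusted partner. If the partners are publicly known, exact aggregation reveals the sum of every pair. We determine what is gained by keeping them secret. We allow any amount of public interaction and of private communication between partners, and we require differential privacy among inputs with the same aggregate. With one secret partner per client, exact aggregation can protect a one-bit update and nothing larger: for three or more quantization values, the parameter $\delta$ stays bounded away from zero as the network grows. A few secret groups of three remove this obstruction. In fixed dimension, the number of triples needed for $Q$ quantization values is $Q$, up to factors polylogarithmic in the number of clients. The upper bound is attained in one round. The lower bounds follow from a structure theorem, which uses the perfect matching polytope to show that the transcripts of every exact protocol obey the cancellation identities of pairwise masking.
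\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a server repeatedly adds up updates computed by its clients \cite{fedavg}. It needs only their sum. Ordinary differential privacy (DP) is incompatible with releasing that sum exactly \cite{nozari}. Secure aggregation releases the exact sum and hides everything else, but it requires the secret links among honest clients to form a connected graph \cite{bonawitz,bell,gupta}. The communication needed for this task over known networks has been studied from \cite{chor} to \cite{sun}.

A lighter approach comes from average consensus, where a client is protected as soon as one of its neighbors is out of the adversary's reach \cite{mo,decomp}. Wang, Cao, Jin and Chow \cite{msp} brought this approach to FL by combining model splitting with quantization. Their Theorem~1 assumes that a client has one legitimate partner, reached through a trusted authority. It shows that the adversary's view stays consistent when an arbitrary amount is moved from one partner to the other. They note that this falls short of a probabilistic guarantee, and they leave open how privacy trades against communication.

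Their architecture offers a resource that a public network lacks. Since trusted exchanges pass through the authority, the server need not know who is paired with whom. A secret pairing of $N$ clients contains about $\frac12\log_2N$ bits per client, so counting alone leaves room to protect updates of that length. This suggests that a hidden trust graph might replace a connected one.

The closest earlier results concern anonymous messages. Split-and-mix protocols compute a sum securely when every client sends several anonymous additive shares \cite{ikos,balle,gmpv}. Ghazi \emph{et al.} \cite{gkmps} conceal a histogram by adding anonymous zero-sum pairs and triples of messages, and our use of triples is inspired by theirs. Hidden random assignments have also been used for key agreement \cite{fischer}. In our setting every message carries its sender's name, and only the grouping of the clients is secret. To our knowledge, the limits of exact aggregation in this setting were not known. Our contributions are as follows.
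\begin{itemize}
\item We describe what any exact protocol reveals about secretly paired clients (Theorem~\ref{structure}). The description does not depend on the number of rounds or on the clients' hidden states.
\item We prove that one secret partner protects exactly one bit. Two-valued updates can be aggregated privately (Proposition~\ref{onebit}), and updates with three or more values cannot (Theorem~\ref{impossible}).
\item We give a one-round exact scheme in which a few secret triples protect all clients, including those with a single partner (Theorem~\ref{upper}). For given privacy parameters, the number of triples is independent of $N$.
\item We show that in fixed dimension no interactive protocol needs substantially fewer triples (Theorem~\ref{lower} and Corollary~\ref{tradeoff}). The number required is exponential in the bit length of an update.
\end{itemize}

\textit{Organization:} Section~II defines the model. Section~III treats pairs, and Section~IV adds triples. Section~V discusses the scope of the results, and Section~VI concludes. The privacy proofs for the two schemes are in the appendices.

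\textit{Notations:} The clients are $\mathcal N=\{1,\dots,N\}$. For $\bx=(x_1,\dots,x_N)$ and $U\subseteq\mathcal N$, we write $x(U)=\sum_{i\in U}x_i$. Entropy $H$ and mutual information $I$ are in nats. The letters $C$ and $c_0$ denote positive absolute constants, whose values may change.

\section{Preliminaries}
\subsection{System Model}
Client $i$ holds an update with $d$ coordinates, each quantized to one of $l\ge2$ equally spaced levels. We identify it with
\[
x_i\in\mathcal X=\{0,\dots,l-1\}^d,\qquad Q=|\mathcal X|=l^d .
\]
A \emph{trust pattern} $\pi$ is a random partition of $\mathcal N$ into groups. Its distribution is public, and each client knows only its own group. The authority relays messages within groups, secretly and without limit, and does nothing else. The members of a group may therefore pool their inputs and randomness. Different groups and the server use independent randomness.

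A protocol proceeds in rounds. In each round the server and the clients publish finite bit strings under their own names. With probability one, the server stops after finitely many rounds and announces an output. The \emph{transcript} $\tau$ consists of all public messages and the output. The protocol is \emph{exact} if, for every $\bx$, the output is $x(\mathcal N)$ with probability one.

Let $S(\pi)$ be the set of clients whose group is not a pair. The lower bounds use only the following assumption.

\begin{assumption}\label{repair}
The pattern is independent of the inputs. If $\pi$ has positive probability, then so does every pattern obtained by re-pairing the clients outside $S(\pi)$.
\end{assumption}

The main example is $\Pi(N,t)$, the uniform distribution on patterns with $t$ triples and $(N-3t)/2$ pairs. Under $\Pi(N,0)$, each client has exactly one secret partner.

\subsection{Threat Model}
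The server is honest but curious and computationally unbounded. Let $P_{\bx}$ be the law of $\tau$ on input $\bx$, including the randomness of $\pi$. Because the aggregate is released, we compare only inputs that have the same aggregate, as is usual for DP with exactly published statistics \cite{kifer}.

\begin{definition}\label{privacy}
Two inputs are \emph{adjacent} if they differ at exactly two clients and have the same sum. A protocol is \emph{$(\epsilon,\delta)$-private} if, for all adjacent $\bx,\bx'$ and all sets $E$ of transcripts,
\begin{equation}\label{dp}
P_{\bx}(E)\le e^{\epsilon}P_{\bx'}(E)+\delta .
\end{equation}
\end{definition}

Secure aggregation with statistical distance $\delta$ implies $(0,\delta)$-privacy, so our lower bounds apply to it too. We will use the standard product property of public transcripts.

\begin{lemma}\label{product}
There are nonnegative functions $q_0$ and $q_g$ such that
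\[
\Pr(\tau\mid\bx,\pi)=q_0(\tau)\prod_{g\in\pi}q_g\big(\tau\mid(x_i)_{i\in g}\big).
\]
\end{lemma}
\begin{proof}
Let $q_g$ be the probability that group $g$, shown the successive prefixes of $\tau$, sends the messages that $\tau$ attributes to its members. Define $q_0$ likewise for the server. These events are independent, and $\tau$ occurs exactly when they all do.
\end{proof}

\begin{remark}\label{public}
If $\pi$ is public, the inputs consistent with $\tau$ form a product over the groups. Exactness makes their total constant, so every group sum is determined. Privacy with $\delta<1$ then requires a single group, and hence at least $N-1$ secret links.
\end{remark}

\section{Exact Aggregation with Secret Pairs}
In this section we encode $x_i$ as the integer whose base-$Nl$ digits are its coordinates. Two inputs have the same vector sum exactly when their encodings have the same sum.

\subsection{The Structure of Exact Transcripts}
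Call $\bx$ \emph{$(\tau,S)$-feasible} if $\Pr(\tau\mid\bx,\pi)>0$ for some $\pi$ of positive probability with $S(\pi)=S$. We use the dual form of Edmonds' perfect matching theorem \cite{edmonds}, \cite[Chs.~25--26]{schrijver}. A family of sets is \emph{laminar} if any two members are disjoint or nested. An edge \emph{crosses} a set if exactly one of its ends lies in the set.

\smallskip
\noindent\textbf{Edmonds' theorem.} \emph{Let a finite multigraph with real edge weights $\mu_e$ have a perfect matching. There are a laminar family $\mathcal L$ of odd vertex sets, containing all singletons, and real numbers $p_U$ for $U\in\mathcal L$, positive when $|U|>1$, such that
\[
\sum_{U\in\mathcal L:\ e\text{ crosses }U}p_U\le\mu_e\quad\text{for every edge }e,
\]
and $\sum_Up_U$ is the minimum weight of a perfect matching.}
\smallskip

Linear identities among perfect matchings were described by such odd cuts in \cite{elp}. We use them to obtain nonlinear identities among the inputs. In a tree whose leaves are clients, deleting an inner vertex $v$ divides the leaves into sets, which we call the \emph{parts at $v$}.

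\begin{lemma}\label{tree}
Fix an exact protocol, a transcript $\tau$ and a set $S\ne\mathcal N$ for which a feasible input exists. There are a tree with leaf set $V=\mathcal N\setminus S$ and constants $z_{v,U}$ with the following property. For every $(\tau,S)$-feasible $\bx$ and every inner vertex $v$, the \emph{residuals}
\[
x(U)-z_{v,U},\qquad U\text{ a part at }v,
\]
can be divided into pairs with sum zero.
\end{lemma}
\begin{proof}
Form a multigraph on $V$. Whenever $q_{\{i,j\}}(\tau\mid a,b)>0$, add an edge $ij$ with labels $a$ at $i$ and $b$ at $j$, and give it weight $a+b$. Every feasible input is given on $V$ by the labels of a perfect matching.

Conversely, take one feasible execution and keep its groups and inputs on $S$. By Assumption~\ref{repair} and Lemma~\ref{product}, any perfect matching completes these to an execution that produces $\tau$ with positive probability. Exactness therefore gives all perfect matchings the same weight $s$.

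Take $\mathcal L$ and $p$ from Edmonds' theorem. Let $M$ be any perfect matching, and let $n_U$ of its edges cross $U$. Then $n_U\ge1$ for $U\in\mathcal L$, with equality for singletons. Hence
\[
s=\sum_{e\in M}\mu_e\ge\sum_Up_Un_U\ge\sum_Up_U=s .
\]
So each edge of $M$ meets its constraint with equality, and exactly one edge of $M$ crosses each $U\in\mathcal L$.

Let $\bx$ be given by the labels of $M$. For $U\in\mathcal L$, put $Z_U=\sum_{U'\subseteq U}p_{U'}$ and $r_U=x(U)-Z_U$, where sums range over $\mathcal L$. Let $i\in U$ be the end of the edge that crosses $U$. The edges of $M$ inside $U$ have total weight $x(U)-x_i$. They cross, once each, exactly those $U'\subseteq U$ that do not contain $i$. Thus
\begin{equation}\label{resid}
r_U=x_i-\sum_{U':\ i\in U'\subseteq U}p_{U'} .
\end{equation}

Order $\mathcal L\cup\{V\}$ by inclusion to obtain the tree. The parts at an inner vertex $W$ are its children and, if $W\ne V$, the set $V\setminus W$. Put $z_{W,U}=Z_U$ for each child $U$.

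If an edge of $M$ joins two children $U$ and $U^*$, then \eqref{resid} and equality on that edge give $r_U+r_{U^*}=0$. This pairs all children when $W=V$. Otherwise exactly one child $U$ remains, whose edge also crosses $W$. For this child, \eqref{resid} gives
\[
r_U=r_W+p_W=s-Z_W+p_W-x(V\setminus W).
\]
Setting $z_{W,V\setminus W}=s-Z_W+p_W$ pairs it with $V\setminus W$.
\end{proof}

\begin{theorem}\label{structure}
Fix an exact protocol, $\tau$, $S$, and a set $K$ of $k\ge1$ clients outside $S$. Let $\mathcal F$ be the set of $(\tau,S)$-feasible inputs with prescribed values outside $K$. There are numbers $c_{ij}$ and sets $A_i$ with $|A_i|\le3k$ such that every $\bx\in\mathcal F$ admits a partial matching of $K$ with
\begin{align*}
x_i+x_j&=c_{ij}&&\text{for each matched pair }\{i,j\},\\
x_i&\in A_i&&\text{for each unmatched }i .
\end{align*}
Consequently, $|\mathcal F|\le(\sqrt{kQ}+3k)^k$.
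\end{theorem}
\begin{proof}
We may assume $\mathcal F\neq\emptyset$. The sum $x(K)$ is constant on $\mathcal F$, which settles $k\le2$. For $k\ge3$, restrict the tree of Lemma~\ref{tree} to the paths between members of $K$, and suppress vertices of degree two. Each remaining inner vertex $v$ has $g_v\ge3$ edges, one for each part at $v$ that meets $K$. Since $\sum_v(g_v-2)=k-2$, we have $\sum_vg_v\le3k$.

\emph{Reduce} a multiset by deleting pairs with sum zero for as long as possible. The result is unique. At $v$, the residuals of the parts that avoid $K$ are constant on $\mathcal F$, and all residuals together reduce to the empty multiset. Hence the other $g_v$ residuals reduce to a multiset $R_v$ that is constant on $\mathcal F$. Its size is at most $g_v$.

Given $\bx\in\mathcal F$, pair the edges at each $v$ according to such a reduction. Walk from a leaf $i$, leaving each vertex by the edge paired with the edge of arrival. Stop at a leaf, or at a vertex where the edge of arrival is unpaired.

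At each vertex of the walk, let $\phi$ be the sum of the inputs of $K$ behind the edge of arrival. Initially $\phi=x_i$. Paired residuals cancel, so the sum beyond the outgoing edge is a constant minus $\phi$. As $x(K)$ is constant, the next value of $\phi$ is the current one plus a constant. On arrival at any vertex $v$, therefore, $\phi-x_i$ depends only on $i$ and $v$.

If the walk stops at a leaf $j$, then $x_j=x(K)-\phi$, so $x_i+x_j$ is a constant $c_{ij}$. The walk from $j$ returns to $i$, so these pairs form a partial matching. If the walk stops at an inner vertex $v$, the residual of the edge of arrival lies in $R_v$. Then $x_i$ lies in a translate of $R_v$ that depends only on $i$ and $v$. Let $A_i$ be the union of these translates.

A matched set of size $m$ has at most $k^{m/2}$ matchings, and each allows at most $Q^{m/2}(3k)^{k-m}$ inputs. Summing over the subsets of $K$ gives the bound on $|\mathcal F|$.
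\end{proof}

\begin{remark}
The proof of \cite[Theorem~1]{msp} uses the freedom to move an amount between two clients. Theorem~\ref{structure} says that an exact protocol leaves no other freedom, apart from short lists. The length of the lists does not grow with $N$.
\end{remark}

\subsection{Impossibility Beyond One Bit}
\begin{theorem}\label{impossible}
Suppose that Assumption~\ref{repair} holds, that all groups are pairs, and that $Q\ge3$ and $N\ge90e^{\epsilon}$. Then every exact $(\epsilon,\delta)$-private protocol has $\delta\ge e^{-2\epsilon}/4000$.
\end{theorem}
\begin{proof}
The encoded alphabet contains $\mathcal X_0=\{0,1,\omega,1+\omega\}$, where $\omega=1$ if $l\ge3$ and $\omega=Nl$ otherwise. Put $c=(1+\omega)/2\ge1$. We use only values in $\mathcal X_0$.

Let $(x_1,x_2,x_3)=(0,2c,2c)$. Among the other clients, let a uniformly random set of $N/2-1$ hold $0$, and let the remaining $N/2-2$ hold $1$. Both numbers are at least $N/3$.

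Draw $\tau\sim P_{\bx}$. Call a client $i\ge4$ \emph{good} if every input that agrees with $\bx$ outside $\{1,2,3,i\}$, and is within two adjacency steps of $\bx$, is feasible. Call all other clients \emph{bad}, including $1$, $2$ and $3$. For each $i$ there are at most $64$ such inputs. By two uses of \eqref{dp}, each is infeasible with probability at most $2e^\epsilon\delta$. The number $B$ of bad clients thus satisfies
\begin{equation}\label{bad}
\mathbb EB\le3+128e^\epsilon\delta N .
\end{equation}

For each transcript, fix a tree from Lemma~\ref{tree}. Consider its vertex at which clients $1,2,3$ lie in distinct parts $U_1,U_2,U_3$. We claim that \emph{the part containing a good client $i$ has residual $x_i-c$.}

The cubes of the residuals sum to zero for every feasible input. Suppose that two clients in different parts hold values with sum $2c$, and that the three splits $(0,2c)$, $(1,\omega)$ and $(2c,0)$ are feasible. If their parts have residuals $r$ and $r'$, then $(r+z)^3+(r'-z)^3$ takes the same value at three points $z$. This polynomial has degree at most two, with coefficient $3(r+r')$ at $z^2$. Hence
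\begin{equation}\label{cancel}
r+r'=0 .
\end{equation}
When $i$ is good, we may apply \eqref{cancel} within $\{1,2,3,i\}$, either at $\bx$ or after one adjacency step within this set.

Apply it to the pairs $\{1,2\}$ and $\{1,3\}$ at $\bx$, and to $\{2,3\}$ after exchanging $x_1$ and $x_2$. It follows that the residuals of $U_1,U_2,U_3$ at $\bx$ are $-c,c,c$. There are now three cases.
\begin{itemize}
\item If $i\notin U_1$, choose $a\in\{2,3\}$ with $i\notin U_a$. Move the amount $x_i$ from client $a$ to client $1$. The residual of $U_a$ becomes $c-x_i$, and \eqref{cancel} for $\{a,i\}$ proves the claim.
\item If $i\in U_1$ and $x_i=0$, the claim already holds.
\item If $i\in U_1$ and $x_i=1$, exchange $x_i$ and $x_2$. Then \eqref{cancel} for $\{1,3\}$ gives $2c-1=0$. So this case cannot occur.
\end{itemize}

By the claim, good clients in the same part hold the same value, and parts with residual $c$ contain only bad clients. Parts with residuals $c$ and $-c$ are equally numerous. Hence at most $B$ good clients holding $0$ are alone in their part.

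Let $\sigma$ be a permutation, determined by $\tau$, whose cycles are the parts. Among clients $4,\dots,N$, choose $i$ uniformly from those holding $0$ and $j$ uniformly from those holding $1$. Exchange their values to obtain $\bx'$, and let
\[
E=\{\tau:\ \sigma(i)\notin\{i,j\},\ x_{\sigma(i)}=0\}.
\]
Under $P_{\bx}$, the event $E$ fails only if $i$ is bad, $\sigma(i)$ is bad, or $i$ is good and alone in its part. Its average probability is therefore at least $1-9\mathbb EB/N$.

The input $\bx'$ has the same law as $\bx$. Given $\bx'$, the client $i$ is uniform among those holding $1$. Under $P_{\bx'}$, the event $E$ requires $i$ or $\sigma(i)$ to be bad for $\bx'$, so its average probability is at most $6\mathbb EB/N$. Averaging \eqref{dp} and using \eqref{bad}, we obtain
\[
1\le\frac{15e^\epsilon\,\mathbb EB}{N}+\delta\le\frac12+1921e^{2\epsilon}\delta .\qedhere
\]
\end{proof}

\subsection{A Scheme for One Bit}
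Let $Q=2$. Each pair secretly exchanges its two bits with probability $1-N^{-1/2}$ and keeps them otherwise. Every client then uploads the bit it holds. The sum is unchanged.

\begin{proposition}\label{onebit}
Let $\pi\sim\Pi(N,0)$ and $0<\epsilon\le1$. For adjacent inputs with sum $s$, put $\theta=\min\{s,N-s\}/N$. The scheme satisfies \eqref{dp} with
\[
\delta=\min\Big\{N^{-1/2}+2\theta,\ Ce^{-c_0\epsilon^2\theta^4N}+Ce^{-c_0\epsilon^2\theta\sqrt N}\Big\}.
\]
For fixed $\epsilon$, it is thus $(\epsilon,O((\ln N/N)^{1/4}))$-private.
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}

Hence, with one secret partner and fixed $\epsilon>0$, exact aggregation with $\delta\to0$ is possible if and only if $Q=2$.

\section{Exact Aggregation with a Few Secret Triples}
Masks of the form $(u,-u)$ cancel under every odd function, and the proof of Theorem~\ref{impossible} exploits the cube. Masks of the form $(u,v,-u-v)$ cancel in the sum, but their cubes need not. We now determine how many such triples are needed. Inputs are again regarded as vectors.

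\subsection{The Proposed Scheme}
For $0<\epsilon\le1$ and $0<\delta\le1/2$, let
\[
\lambda=\frac{\epsilon}{8ld},\qquad L=4\Big\lceil\frac1\lambda\ln\frac{16d}{\delta}\Big\rceil,\qquad h=\lceil d\log_2L\rceil .
\]
Let $\nu$ be the distribution on $\{-2L,\dots,2L\}^d$ with
\[
\nu(u)\propto\exp\Big(-\lambda\sum_{m=1}^d\max\{|u_m|-L,0\}\Big).
\]
It is constant on the box $\|u\|_\infty\le L$. The scheme has three steps.

(1) \textbf{Groups draw masks.} A pair uses $(u,-u)$ and a triple uses $(u,v,-u-v)$, where $u$ and $v$ are independent with law $\nu$. Each group hands its masks to its members in a uniformly random order.

(2) \textbf{Clients split their updates.} A client with mask $\rho_i$ writes $x_i=y_i-\rho_i$ and uploads only the visible part $y_i$.

(3) \textbf{The server aggregates.} It outputs $\sum_iy_i=\sum_ix_i$.

Each client uploads at most $d\lceil\log_2(9L)\rceil$ bits. Beyond the quantized update itself, this costs $O(\log(d\epsilon^{-1}\ln(16d/\delta)))$ bits per coordinate.

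\subsection{Privacy Analysis}
\begin{theorem}\label{upper}
There is an absolute constant $C$ such that the scheme is $(\epsilon,\delta)$-private under $\Pi(N,t)$ whenever
\begin{equation}\label{enough}
t\ge C(100L)^d\,\epsilon^{-2}h^3\big(h^2+\ln(1/\delta)\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
Condition \eqref{enough} does not involve $N$, so a fixed number of triples protects any number of paired clients. A triple has on the order of $L^{2d}$ possible masks, and for large $l$ most of them never occur. The proof therefore explains a change of two inputs by passing it along a chain of $h+1$ triples.
\end{remark}

\subsection{A Matching Lower Bound}
The next result allows groups of any size outside the pairs.

\begin{theorem}\label{lower}
Suppose that Assumption~\ref{repair} holds, that $|S(\pi)|=m$ always, and that $\delta\ln Q\le1/2$. If an exact $(\epsilon,\delta)$-private protocol exists, then
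\[
(m+1)\ln(NQ)\ge\min\big\{N,\lfloor e^{-2\epsilon-8}(l/4)^d\rfloor\big\}.
\]
\end{theorem}
\begin{proof}
Let $k$ be the right-hand side. We may assume $k\ge2$. Let $X_1,\dots,X_N$ be independent and uniform on $\mathcal X$. Fix a set $K$ of $k$ clients and a client $j\in K$. We bound $H_K=H(X_K\mid X_{\mathcal N\setminus K},\tau)$ from both sides.

For $i\in K\setminus\{j\}$, let $Z$ consist of $X_i+X_j$ and all inputs outside $\{i,j\}$. Since $X_i+X_j$ takes at most $(2l)^d$ values,
\[
H(X_i\mid Z)=2\ln Q-H(X_i+X_j)\ge d\ln(l/2).
\]
Given $Z$, the input is uniform on at most $Q$ mutually adjacent possibilities. Let $\bar P$ be the average of their transcript laws. Then $P_{\bx}\le Q\bar P$ and $P_{\bx}(E)\le e^\epsilon\bar P(E)+\delta$. Taking $E=\{\tau:P_{\bx}(\tau)>2e^\epsilon\bar P(\tau)\}$ gives $P_{\bx}(E)\le2\delta$. Therefore
\[
I(X_i;\tau\mid Z)\le\epsilon+\ln2+2\delta\ln Q\le\epsilon+2 .
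\]
Apply the chain rule over $K\setminus\{j\}$. Further conditioning cannot increase entropy, so
\begin{equation}\label{Hlow}
H_K\ge(k-1)\big(d\ln(l/2)-\epsilon-2\big).
\end{equation}

For the other direction, reveal $S=S(\pi)$ and the inputs in $K\cap S$. This costs at most $m\ln(NQ)$. Since $9k\le Q$, Theorem~\ref{structure} leaves at most $(2\sqrt{kQ})^k$ possibilities for the inputs in $K\setminus S$. Hence
\begin{equation}\label{Hup}
H_K\le m\ln(NQ)+k\ln(2\sqrt{kQ}).
\end{equation}
Combining \eqref{Hlow} and \eqref{Hup} gives
\[
k\Big(\frac12\ln\frac{(l/4)^d}{k}-\epsilon-2-\ln2\Big)\le(m+1)\ln(NQ).
\]
By the choice of $k$, the bracket is at least $2-\ln2>1$.
\end{proof}

\begin{corollary}\label{tradeoff}
Fix $d$, $\epsilon\in(0,1]$ and $a>0$. Let $\delta=N^{-a}$ and $Q\le N/(\ln N)^{d+6}$. Let $t^*$ be the least $t$ for which $\Pi(N,t)$ admits an exact $(\epsilon,\delta)$-private protocol. For all large $N$,
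\[
c_1\frac{Q}{\ln N}\le t^*+1\le c_2\,Q(\ln N)^{d+5},
\]
where $c_1,c_2>0$ depend only on $d$, $\epsilon$ and $a$.
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{lower} with $m=3t^*$. For the upper bound, $L=O(l\ln N)$ and $h=O(\ln N)$. The right-hand side of \eqref{enough} is then $O(Q(\ln N)^{d+5})=o(N)$. Round it up to an integer with the parity of $N$.
\end{proof}

\section{Discussion}
\subsection{What Hidden Trust Saves}
A triple needs two secret links, so $\Pi(N,t)$ uses $(N+t)/2$ links. In the range of Corollary~\ref{tradeoff}, hiding the trust graph lowers the count from the $N-1$ of Remark~\ref{public} to $(1/2+o(1))N$. No component has more than three clients.

For large models the conclusion is negative. With $l\ge5$, the bound in Theorem~\ref{lower} grows exponentially in $d$ until it reaches order $N/\ln N$. It persists for larger $d$, since the extra coordinates can be fixed. Hidden pairs with a few triples therefore suit low-dimensional statistics, but cannot protect a full model.

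\subsection{Collusion and Limitations}
The lower bounds need no colluding clients. For the scheme of Section~IV, suppose that a fixed set of clients colludes with the server. Condition on the groups that contain them and on those groups' masks. The remaining pattern is uniform. Theorem~\ref{upper} thus holds among the remaining clients, with $t$ replaced by the number of remaining triples.

The lower bounds do use zero error. We do not extend them to protocols that fail with small probability. They also do not contradict \cite{msp}, whose accuracy guarantees hold in expectation or in the limit, and whose privacy notion is different. The logarithmic gap in Corollary~\ref{tradeoff} remains open.

\section{Conclusion}
We determined how much a hidden trust relation can protect in exact aggregation. One secret partner per client suffices for one bit and fails for any larger alphabet, regardless of interaction. In fixed dimension, $Q$ quantization values need about $Q$ secret triples, and one round of masked uploads attains this up to polylogarithmic factors.

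\appendices
\section{Proof of Proposition~\ref{onebit}}
\subsection{Supporting Lemma}
Both privacy proofs use the switching method from the enumeration of random graphs \cite{wormald}, in the following form.

\begin{lemma}\label{switch}
Let $P$ and $P'$ be distributions on countable sets of states, each state determining a view. Suppose that a relation joins states $\xi$ and $\xi'$ only if they have the same view and $P(\xi)\le e^{\epsilon_1}P'(\xi')$. Let $\deg$ denote the number of related states. Suppose that
\[
P(\deg\xi<D_1)\le\delta_1,\qquad P'(\deg\xi'>D_2)\le\delta_2,
\]
and that $\deg\xi'\le D_3$ always. Then, for every set $E$ of views,
\[
P(E)\le e^{\epsilon_1}\frac{D_2}{D_1}P'(E)+\delta_1+e^{\epsilon_1}\frac{D_3}{D_1}\delta_2 .
\]
\end{lemma}
\begin{proof}
Summing over the related pairs whose view lies in $E$,
\[
D_1\big(P(E)-\delta_1\big)\le\sum_{\xi\sim\xi'}P(\xi)\le e^{\epsilon_1}\big(D_2P'(E)+D_3\delta_2\big).\qedhere
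\]
\end{proof}

\subsection{Proof of Proposition~\ref{onebit}}
\begin{proof}
Put $p=N^{-1/2}$. By symmetry, assume $s=\theta N\le N/2$. Let $(x_a,x_b)=(1,0)$ and $(x'_a,x'_b)=(0,1)$, and let $\by$ be the uploads. Exchanging the names $a$ and $b$ shows that $P_{\bx}(\by)=P_{\bx'}(\by)$ whenever $y_a=y_b$. The first bound follows because
\[
P_{\bx}(y_a\ne y_b)\le p+\frac{2s-1}{N-1}\le p+2\theta .
\]

For the second bound, let $k$ count the clients with $x_i=y_i=1$. Then $m=s-k$ clients have $(x_i,y_i)=(1,0)$, another $m$ have $(0,1)$, and $k'=N-2s+k$ have $(0,0)$. Call a pair \emph{mixed} if its bits differ, and let $j$ count the mixed pairs that keep their bits. Counting matchings, the probability $w(k,j)$ of a possible state $(\by,j)$ satisfies
\begin{multline*}
(N-1)!!\,w(k,j)=m!\,(1-p)^m\binom kj\binom{k'}j j!\,p^j\\
\times(k-j-1)!!\,(k'-j-1)!! ,
\end{multline*}
where $(-1)!!=1$. Hence
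\begin{equation}\label{ratio}
\frac{w(k+1,j+1)}{w(k,j)}=\frac{(k+1)(k'+1)\,p}{(j+1)\,m\,(1-p)} .
\end{equation}

Let $\gamma$ be a small constant multiple of $\epsilon$. We may assume $\theta\sqrt N\ge1/\gamma$, since otherwise the bound is trivial. Let $J$ be the number of mixed pairs, and put $J_0=\theta(1-\theta)N$. Then $|\mathbb EJ-J_0|\le1$. Moreover, $J$ is a function of a uniform permutation that changes by at most $2$ under a transposition. Given $J$, the variable $j$ is binomial with parameters $J$ and $p$. By the Azuma and Chernoff inequalities,
\[
|J-J_0|\le\gamma\theta^2N\quad\text{and}\quad|j-pJ|\le\gamma pJ
\]
hold except with probability $Ce^{-c_0\epsilon^2\theta^4N}+Ce^{-c_0\epsilon^2\theta\sqrt N}$.

On this event, $m=J-j$ and $j\le2\gamma\theta^2N$. So $k$, $k'$, $m$ and $j$ are within factors $1\pm3\gamma$ of $\theta^2N$, $(1-\theta)^2N$, $J_0$ and $pJ_0$, respectively. Each of the latter is at least $1/(2\gamma)$. By \eqref{ratio},
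\[
w(k\pm1,j\pm1)=(1+O(\gamma))\,w(k,j).
\]
Replacing $\bx$ by $\bx'$ changes $k$ by $y_b-y_a$. Relate each state $(\by,j)$ in the event to the state $(\by,j+y_b-y_a)$ under $\bx'$. This map is injective, so Lemma~\ref{switch} applies with $D_1=D_2=D_3=1$, $\delta_2=0$ and $\epsilon_1=O(\gamma)\le\epsilon$.

The last assertion follows by using the first bound when $\theta\le C(\ln N/(\epsilon^2N))^{1/4}$ and the second otherwise.
\end{proof}

\section{Proof of Theorem~\ref{upper}}
\subsection{Notations}
Let $\nu_0=\nu(0)\ge(5L)^{-d}$, and put
\begin{gather*}
n=(L/4)^d,\qquad T=\Big\lfloor\frac{t-2}{h+1}\Big\rfloor,\qquad\gamma=\frac{\epsilon}{8(h+1)},\\
\kappa=T\nu_0^2,\qquad\Delta=\kappa n\ge T(100L)^{-d}.
\end{gather*}
The definitions give $L\ge100l$, $2^h\ge n$, and
\begin{equation}\label{tail}
\nu\big(\|u\|_\infty>5L/4\big)\le de^{-\lambda L/4}\le\delta/16 .
\end{equation}
If $\|u\|_\infty\le5L/4$ and $\|z\|_\infty<l$, then
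\begin{equation}\label{smooth}
\nu(u)\le e^{\epsilon/8}\nu(u+z).
\end{equation}
Call a mask triple \emph{flat} if its first two entries lie in the box $\|u\|_\infty\le L$. Every flat triple has probability $\nu_0^2$.

\subsection{Supporting Lemma}
Take $h+1$ independent batches of $T$ mask triples, and index sets $\mathcal I_1,\dots,\mathcal I_h$ of size $n$. Consider arrays $A_0(w_1)$, $A_m(w_m,w_{m+1})$ for $1\le m<h$, and $A_h(w_h)$, where $w_m\in\mathcal I_m$. Suppose that the entries of each $A_m$ count the occurrences in batch $m$ of distinct prescribed flat triples. Define
\[
\Phi=\sum_{w_1,\dots,w_h}A_0(w_1)\Big(\prod_{m=1}^{h-1}A_m(w_m,w_{m+1})\Big)A_h(w_h).
\]

\begin{lemma}\label{chains}
Except with probability $\eta=5hn\,e^{-\gamma^2\Delta/72}$,
\[
e^{-\epsilon/4}\kappa\Delta^h\le\Phi\le e^{\epsilon/8}\kappa\Delta^h .
\]
\end{lemma}
\begin{proof}
We use two Chernoff bounds. If $Y$ is a sum of independent variables in $[0,M]$ and $\mathbb EY=\mu$, then
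\begin{align}
\Pr(|Y-\mu|>\gamma\mu)&\le2e^{-\gamma^2\mu/(3M)},\label{ch1}\\
\Pr(Y>2\mu+Mr)&\le e^{-r}\qquad(r>0).\label{ch2}
\end{align}
Define row vectors $f_1=A_0/\Delta$ and $f_{m+1}=f_mA_m/\Delta$. By \eqref{ch1}, the total of $A_0$ and all row sums of $A_1,\dots,A_{h-1}$ lie in $(1\pm\gamma)\Delta$, except with probability $2hn\,e^{-\gamma^2\Delta/3}$. In that case,
\[
\tfrac12\le(1-\gamma)^m\le\|f_m\|_1\le(1+\gamma)^m\le2 .
\]

Condition on an $f_m$ with $\|f_m\|_1\le2$. Each entry of $\Delta f_{m+1}$ is a sum of $T$ independent terms in $[0,\|f_m\|_\infty]$, with mean at most $2\kappa$. By \eqref{ch2}, except with probability $ne^{-\Delta/2}$,
\[
\|f_{m+1}\|_\infty\le4/n+\|f_m\|_\infty/2 .
\]
Iterating gives $\|f_h\|_\infty\le8/n+4/2^h\le12/n$.

Given such an $f_h$, the quantity $\Phi/\Delta^h=\sum_wf_h(w)A_h(w)$ is a sum of independent terms in $[0,12/n]$, with mean $\kappa\|f_h\|_1\ge\kappa/2$. By \eqref{ch1}, it is within a factor $1\pm\gamma$ of this mean, except with probability $2e^{-\gamma^2\Delta/72}$.

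The failure probabilities sum to at most $\eta$. Finally, $(1-\gamma)^{h+1}\ge e^{-\epsilon/4}$ and $(1+\gamma)^{h+1}\le e^{\epsilon/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
Let $x'_a=x_a+z$ and $x'_b=x_b-z$, where $0<\|z\|_\infty<l$. An execution can be generated by drawing masks for $N$ fixed slots, arranged in pairs and triples, and then assigning the clients to the slots uniformly.

It suffices to prove \eqref{dp} conditionally on the slots of $a$ and $b$. Take the slot masks as the state. Take as the view $y_a$, $y_b$ and the multiset of the other $N-2$ masks. The transcript is obtained from this view by the same random procedure under $\bx$ and $\bx'$.

Call a state \emph{regular} if the variables drawn from $\nu$ by the groups of $a$ and $b$ have $\ell_\infty$ norm at most $5L/4$. There are at most four of them. By \eqref{tail}, a state is regular except with probability $\delta/4$. Only regular states under $\bx$ will be related to states under $\bx'$.

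\textit{Case 1: $a$ and $b$ are in the same group.} Subtract $z$ from the mask of $a$ and add it to the mask of $b$. This map is injective and preserves the view. By \eqref{smooth}, it decreases probabilities by a factor of at most $e^{\epsilon/4}$. Lemma~\ref{switch} gives \eqref{dp}.

\textit{Case 2: $a$ and $b$ are in different groups.} Define the \emph{mate} of a client to be slot $2$ of its group if the client occupies slot $1$, and slot $1$ otherwise. Let $\alpha$ and $\beta$ be the masks of the mates of $a$ and $b$. In a regular state, both have norm at most $5L/4$.

Subtract $z$ from the mask of $a$ and replace $\alpha$ by $\alpha+z$. Add $z$ to the mask of $b$ and replace $\beta$ by $\beta-z$. This preserves $y_a$, $y_b$ and the zero sums. By \eqref{smooth}, it costs a factor of at most $e^{\epsilon/2}$. It remains to restore the multiset.

Fix $h+1$ disjoint batches of $T$ triples that contain neither $a$ nor $b$. By a fixed rule, choose a set $\mathcal I_1=\dots=\mathcal I_{h-1}$ of $n$ lattice points within $\ell_\infty$ distance $L/8$ of $-\alpha/2$. Choose $\mathcal I_h$ in the same way around $-\beta/2$.

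A \emph{chain} consists of points $w_m\in\mathcal I_m$ and one triple from each batch, of the form shown on the left below. The three lines refer to batch $0$, to batches $1\le m<h$, and to batch $h$. Switch the triples as follows:
\begin{align*}
(*,\ w_1,\ \alpha+z)&\longmapsto(*,\ w_1+z,\ \alpha),\\
(w_m+z,\ w_{m+1},\ *)&\longmapsto(w_m,\ w_{m+1}+z,\ *),\\
(w_h+z,\ *,\ \beta-z)&\longmapsto(w_h,\ *,\ \beta).
\end{align*}
Each entry $*$ is determined by the zero-sum condition and is unchanged. The first two entries of all these triples have norm at most $3L/4+l\le L$. So the triples are flat, and switching them preserves probability.

In the multiset of masks, each $w_m$ and each $w_m+z$ is removed once and inserted once. The net effect is to replace $\alpha+z$ and $\beta-z$ by $\alpha$ and $\beta$. This undoes the change at the mates, so the view is preserved.

Relate a regular state to every state obtained in this way. Different chains alter different sets of triples, so the degree of the state is its number of chains. Conditionally on the masks of the two special groups, this is a variable $\Phi$ as in Lemma~\ref{chains}.

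A state under $\bx'$ determines the earlier masks of those two groups, and hence $\alpha$, $\beta$ and the sets $\mathcal I_m$. Its degree is either zero or the number of chains of the form shown on the right. This number is again a variable $\Phi$, and it never exceeds $T^{h+1}$. Lemma~\ref{switch} therefore applies with $\epsilon_1=\epsilon/2$, $\delta_1=\delta/4+\eta$, $\delta_2=\eta$, and
\[
D_1=e^{-\epsilon/4}\kappa\Delta^h,\quad D_2=e^{\epsilon/8}\kappa\Delta^h,\quad D_3=T^{h+1}.
\]
Since $\kappa\Delta^h\ge(T\nu_0^2)^{h+1}$, it yields
\[
P_{\bx}(E)\le e^{\epsilon}P_{\bx'}(E)+\frac\delta4+\eta\big(1+3(5L)^{2d(h+1)}\big).
\]
We have $d\ln(5L)=O(h)$. The last term is thus at most $\delta/2$ once $\gamma^2\Delta$ exceeds a constant multiple of $h^2+\ln(1/\delta)$. Condition \eqref{enough} ensures this.
\end{proof}

\end{document}
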